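# Exact degree exponents for the local-field messages of Matrix-Product Belief Propagation on shallow trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrix-Product Belief Propagation updates a node at a cost linear in its degree $c$, provided that the bond dimension $d$ and the basis size $K$ can be held fixed. Here, the growth of these parameters required to represent the local-field messages at fixed accuracy is studied for zero-field Kinetic Ising dynamics on trees of depth one and two. The time horizon is polylogarithmic in $c$ and much larger than $\log c$. Every basis and every truncation procedure is allowed.

On a star with inertia $\rho\in(0,1)$ and symmetric random couplings, the optimal $d$ and $K$ in $L^1$ norm are both $c^{D/2+o(1)}$, where $D$ is the dimension of the Bernoulli convolution with parameter $\rho$. The Fourier basis attains this exponent if and only if $D=1$. On depth-two trees with no inertia, symmetric couplings and a fixed number of leaves per neighbor, the exponent of $d$ is also computed. It is at most 1 for couplings $\pm1$, but diverges at low temperature for couplings uniform on $[-1,1]$. With a Poisson or power-law number of leaves and a horizon of at least $\log^2c$, uniform couplings require $d\ge c^{\kappa\log c}$ at every inverse temperature $\beta>0$. Corresponding polynomial and superpolynomial lower bounds, without sharp constants, hold in the Frobenius norm.

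## I. Introduction

Stochastic dynamics on sparse networks can be studied by exchanging messages that are functions of entire trajectories [2, 3]. Barthel, De Bacco and Franz [4] compressed such messages into matrix-product states. Matrix-Product Belief Propagation (MPBP) [5] extended this idea to reweighted dynamics, and handled large degrees by adding the neighbors to a local field one at a time. Florio and Braunstein [1] then treated the field as a continuous variable and expanded it in a basis, which makes real-valued couplings accessible. For Kinetic Ising dynamics their method, Basis-MPBP, takes $O((d^6K+d^2K^2)T)$ operations per edge and iteration, where $T$ is the time horizon.

In these works $d$ and $K$ are chosen empirically. This leaves open whether the cost remains linear in the degree when the accuracy of the messages is fixed instead.

Here it is shown that it does not, already for the free dynamics and the symmetric uniform couplings used in [1]. The cause is the reaction of the neighbors to the past of a node, known in dynamical mean-field theory as the retarded self-interaction [6]. With $c$ neighbors the reaction is of order $c$, while the fluctuations of the field are of order $\sqrt c$. The field therefore records the past of the node with precision $c^{-1/2}$, and the bond index has to carry this record. If all neighbors relax at the same rate, the possible records follow a self-similar distribution, whose dimension fixes the growth of $d$. Real-valued couplings can produce a continuum of rates, and then the field reveals every recent spin of the node.

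Bounding bond dimensions through tails of singular values is standard [7], and tensor-train ranks of Gaussian densities were studied in [8]. The closest earlier idea is that the memory needed to predict a hidden Markov process grows with a fractal dimension [9, 10]. Those works count the states of a predictor, whereas the lower bounds below cover arbitrary complex, time-dependent matrices. The upper and lower bounds on the star coincide because of theorems of Hochman [12] and Varjú [14].

Section II defines the approximation problem and Sec. III describes the ensembles. The theorems are stated in Sec. IV and proved in the appendices.

## II. Models and methods

### A. Local-field messages

Spins on a tree are updated in parallel according to

$$
\mathbb P[x_i^{t+1}\mid \boldsymbol x^t]=\rho\,\delta_{x_i^{t+1},x_i^t}+\frac{1-\rho}{2}\Big[1+x_i^{t+1}\tanh\Big(\beta\sum_{k\in\partial i}J_{ki}x_k^t\Big)\Big].
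\tag{1}
$$

Here $0<\beta<\infty$, and the initial spins are independent with magnetization $m^0\in(-1,1)$.

Fix a node $i$, called the hub, and $c$ of its neighbors. Write $x^t=x_i^t$, $s_k^t=x_k^t$ and $J_k=J_{ki}$. When the hub trajectory $\bar x=(x^0,\dots,x^T)$ is clamped, the neighbors evolve independently, and their laws are the incoming messages. As in [1], each spin value is broadened into a Gaussian, of fixed width $\sigma\in(0,1]$. The rescaled field is

$$
Y^t=\frac1{\sqrt c}\sum_{k=1}^cJ_k\,(s_k^t+\sigma G_k^t),
\tag{2}
$$

with independent standard Gaussians $G_k^t$. The *local-field message* $\mu(\bar y,\bar x)$ is the density of $\bar Y$ for clamped $\bar x$. Up to the rescaling, it is the intermediate message $\mu_{Ai}$ of [1].

### B. Bond dimension and basis size

Consider approximations

$$
\tilde\mu(\bar y,\bar x)=\prod_{t=0}^T\sum_{\alpha=1}^KA^t[\alpha,x^t]\,u_\alpha(y^t),
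\tag{3}
$$

with complex matrices of size at most $d\times d$ and arbitrary $u_\alpha\in L^1\cap L^2(\mathbb R)$. Both may depend on the couplings. For a fixed $\varepsilon\in(0,1)$ and $q\in\{1,2\}$, require

$$
\|\mu-\tilde\mu\|_q\le\varepsilon\|\mu\|_q,
\tag{4}
$$

where the norm integrates over $\bar y$ and sums over $\bar x$. The case $q=1$ measures the $L^1$ error of the field distribution, averaged over hub trajectories. The case $q=2$ is the Frobenius norm, which is the one controlled in [1].

Let $d_q$ be the smallest $d$ for which (4) can be met with $K$ unrestricted. Let $K_q$ be the smallest $K$ with $d$ unrestricted. Finally, let $K_{\rm F}$ be the value of $K_1$ when the basis must consist of consecutive modes $e^{2\pi i\alpha y/P}$ supported on $[-P/2,P/2]$, with $P$ chosen freely.

Throughout, $c\to\infty$ and

$$
T/\log c\to\infty,\qquad T\le(\log c)^{O(1)} .
\tag{5}
$$

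All other parameters are fixed. The symbols $\kappa$ and $C$ denote positive constants that may change from line to line.

### C. A lower bound on ranks

Split the variables of $\tilde\mu$ into a row group and a column group. If the split separates the times before $t$ from the remaining times, the rank of (3) is at most $d$. If it separates $y^t$ from everything else, the rank is at most $K$. Let $\Pi_q$ be the probability measure with density proportional to $\mu^q$.

**Lemma 1.** *Fix a split, and declare some hub spins frozen. Let $\Phi$ be a finite-valued function of the row variables and the frozen spins, and $\Phi'$ a finite-valued function of the column variables and the frozen spins. Suppose that $\Pi_q[\Phi\ne\Phi']\le\delta\le1/3$. Suppose also that, given any values of the frozen spins, any $r$ values of $\Phi$ have total probability at most $\delta$. Then every $\tilde\mu$ of rank at most $r$ across the split has relative error at least $1-3\delta$ if $q=1$, and at least $\sqrt{1-2\delta}-\sqrt\delta$ if $q=2$.*

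The proof is in Appendix A.

## III. Application to Kinetic Ising

### A. Ensembles

In the **star** ensemble, $\rho\in(0,1)$ and the neighbors are leaves. The pairs $(J_{ki},J_{ik})$ are i.i.d. in $[-1,1]^2$, with $\mathbb E J_{ki}^2>0$. Define

$$a=\mathbb E[J_{ki}\tanh\beta J_{ik}].$$

Symmetric couplings give $a>0$. Drawing $J_{ki}$ and $J_{ik}$ independently and uniformly from $[-1,1]$ gives $a=0$.

In the **depth-two** ensembles, $\rho=0$ and neighbor $k$ has $n_k$ leaves of its own. All couplings are symmetric and i.i.d. Three cases are considered.

- **Binary:** $n_k=n\ge1$ is fixed, and the couplings take values $\pm1$.
- **Uniform:** $n_k=n\ge1$ is fixed, and the couplings are uniform on $[-1,1]$.
- **Unbounded:** the couplings are uniform on $[-1,1]$, and the $n_k$ are i.i.d. with $\mathbb P[n_k=n]\ge e^{-n^2}$ for all large $n$. This includes Poisson and power-law distributions.

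Statements about these ensembles hold with probability tending to one over the disorder. In particular, $d=c^{\gamma+o(1)}$ means that $\log d/\log c\to\gamma$ in probability.

### B. Response of the local field

Set $p=1$ for the star and $p=2$ for depth two. For $t\ge p$,

$$
\mathbb E[s_k^t\mid s_k^0,\dots,s_k^{t-1}]=\lambda_ks_k^{t-p}+b_kx^{t-1},\qquad \lambda_k\ge0,\quad\lambda_k+|b_k|<1.
\tag{6}
$$

On the star, (1) gives $\lambda_k=\rho$ and $b_k=(1-\rho)\tanh\beta J_{ik}$. The depth-two coefficients are computed in Appendix B. In the binary ensemble all $\lambda_k$ equal a single number $\lambda_*\in(0,1)$, given by (B1). In the uniform ensemble their distribution has support $[0,\Lambda_n]$, where

$$
\Lambda_n=\mathbb E\tanh^2\!\big(\beta(z_1+\dots+z_n)\big)
\tag{7}
$$

and the $z_l$ are independent spins of mean $\tanh\beta$.

Iterating (6) gives the mean of the field:

$$
M^t(\bar x)=M_0^t(x^0)+\sqrt c\sum_{0\le j<\lfloor t/p\rfloor}R_j\,x^{t-1-pj},\qquad R_j=\frac1c\sum_kJ_kb_k\lambda_k^j .
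\tag{8}
$$

The term $M_0^t$ comes from the times before $p$ and depends on no hub spin other than $x^0$. The next two lemmas, proved in Appendix C, reduce the problem to properties of (8).

**Lemma 2.** *In all four ensembles and for $q\in\{1,2\}$:*

*(i) Under $\Pi_q$, one has $\max_t|y^t-M^t(\bar x)|\le T$ with probability $1-o(1)$.*

*(ii) For every $S\subseteq\{1,\dots,T\}$, given the hub spins outside $S$, each configuration on $S$ has $\Pi_q$-probability at most $e^{-\kappa_q|S|}$. Here $\kappa_1=\log2$, and $\kappa_2>0$ does not depend on $\sigma$.*

**Lemma 3.** *Consider the star, binary or uniform ensemble. Suppose that a time-dependent automaton with $N$ states reads $\bar x$ and outputs a number $\hat M^t$ before reading $x^t$. Suppose that its outputs take at most $N'$ values, and that $\max_t|\hat M^t-M^t|=O(T^{-2})$ for all but a fraction $o(1)$ of the trajectories. Then some approximation (3) has relative $L^1$ error $o(1)$, with $d\le Nc^{o(1)}$ and $K\le N'c^{o(1)}$.*

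### C. Bernoulli convolutions

For $\lambda\in(0,1)$, the Bernoulli convolution $\nu_\lambda$ is the law of $\sum_{j\ge0}\pm\lambda^j$ with independent fair signs. It has no atoms. By [11], there is a number $D(\lambda)$ such that

$$
\lim_{\Delta\to0}\frac{\log\nu_\lambda([u-\Delta,u+\Delta])}{\log\Delta}=D(\lambda)\quad\text{for $\nu_\lambda$-almost every }u.
\tag{9}
$$

Let $H_g$ be the Shannon entropy of $\sum_{j<g}\pm\lambda^j$, and let $h(\lambda)=\lim_gH_g/g$ be the Garsia entropy. Then

$$
D(\lambda)=\min\{1,\;h(\lambda)/\log(1/\lambda)\}.
\tag{10}
$$

This is elementary for $\lambda<1/2$. For the remaining algebraic $\lambda$ it follows from [12], as shown in [13, Sec. 3.4]. For transcendental $\lambda$ it is the main theorem of [14]. If $\lambda$ is rational or transcendental, all the finite sums are distinct, so $h(\lambda)=\log2$.

## IV. Results

The lower bounds are proved in Appendix D and the upper bounds in Appendix E.

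### A. Stars

**Theorem 1.** *Consider the star ensemble under (5). If $a\ne0$, then for every $\varepsilon\in(0,1)$,*

$$
d_1=c^{D(\rho)/2+o(1)},\qquad K_1=c^{D(\rho)/2+o(1)},\qquad K_{\rm F}=c^{1/2+o(1)}.
$$

*One approximation attains the first two exponents simultaneously. If $a=0$, then $d_1$ and $K_1$ are $c^{o(1)}$.*

For symmetric couplings the exponents do not depend on the temperature. At the value $\rho=0.3$ used in [1], $D=\log2/\log(10/3)\simeq0.576$. The best basis then has about $c^{0.288}$ elements, against $c^{1/2}$ Fourier modes. Inserting $d_1$ and $K_{\rm F}$ into the operation count of [1] gives about $c^{3.23}$ operations per node update.

The exponent also depends on the arithmetic of the inertia. It equals $1/2$ at every rational or transcendental $\rho\ge1/2$, but it is strictly smaller when $1/\rho$ is a Pisot number in $(1,2)$ [15]. For example, it is about $0.4979$ at $\rho=(\sqrt5-1)/2$ [16]. It is therefore a discontinuous function of $\rho$.

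### B. Comparison between binary and real-valued couplings

**Theorem 2.** *Under (5), for every $\varepsilon\in(0,1)$ one has $d_1=c^{\gamma+o(1)}$, where*

$$
\gamma=D(\lambda_*)\le1\quad\text{in the binary ensemble},\qquad
\gamma=\frac{\log2}{\log(1/\Lambda_n)}\quad\text{in the uniform ensemble}.
$$

Since $\Lambda_n\to1$ as $\beta\to\infty$, the second exponent is unbounded. For $n=1$ one has $\lambda_*=\frac12\tanh\beta\tanh2\beta$ and $\Lambda_1=\tanh^2\beta$, which gives the following values of $\gamma$.

| Couplings | $\beta=0.5$ | $\beta=1$ | $\beta=2$ | $\beta\to\infty$ |
|---|---|---|---|---|
| $\pm1$ | 0.40 | 0.69 | 0.95 | $\to1$ |
| Uniform on $[-1,1]$ | 0.45 | 1.27 | 9.46 | $\sim\frac{\log2}{4}e^{2\beta}$ |

### C. Unbounded degrees

**Theorem 3.** *In the unbounded ensemble, assume (5) and $T\ge\log^2c$. There is an absolute constant $\kappa>0$ such that $d_1\ge c^{\kappa\log c}$ for every fixed $\beta>0$ and $\varepsilon\in(0,1)$.*

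Each incoming message consists of two interleaved two-state Markov chains, and so has bounded bond dimension. The superpolynomial growth arises within a single node update.

### D. Frobenius norm

**Theorem 4.** *Assume (5). In each case below, the bound holds with some $\kappa>0$ independent of $\varepsilon$ and $\sigma$.*

- *In the star ensemble with $a\neq0$ and in the binary ensemble, $d_2\ge c^\kappa$ and $K_2\ge c^\kappa$.*
- *In the uniform ensemble, $d_2\ge c^\kappa$.*
- *In the unbounded ensemble with $T\ge\log^2c$, $d_2\ge c^{\kappa\log c}$.*

The exact exponents in this norm are not determined here, because $\Pi_2$ weights the hub trajectories unevenly.

## V. Conclusion

In the ensembles with symmetric couplings, no basis and no truncation rule keeps the local-field messages accurate with a bond dimension independent of the degree. This holds even if a relative error of 99% is accepted. For a fixed number of leaves the optimal $L^1$ exponent is explicit, and in the unbounded ensemble no polynomial suffices.

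These results are asymptotic, and do not conflict with the experiments of [1] at $T=10$. They concern the intermediate messages that the method stores and truncates. They do not bound the size of the edge messages, and they do not exclude that a particular observable remains accurate when the local-field message does not.

The proofs also locate the cost. In the ensembles of Lemma 3, the same construction represents the centered message $\mu(\bar y+M(\bar x),\bar x)$ with $d,K=c^{o(1)}$. A basis that moves with the hub trajectory therefore avoids the obstruction. Whether a complete node update can be carried out efficiently in such a basis remains open.

## Appendix A: Proof of the rank bound

Normalize $\|\mu\|_q=1$. For each value of the frozen spins, the restriction of $\tilde\mu$ still has rank at most $r$.

For $q=1$, fix the frozen spins and integrate $\mu$ and $\tilde\mu$ over the rectangles $\{\Phi=\phi\}\times\{\Phi'=\phi'\}$. This gives matrices $B$ and $\tilde B$ with $\operatorname{rank}\tilde B\le r$, and it does not increase the $L^1$ distance.

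The entrywise $\ell^1$ norm dominates the trace norm. By the Eckart–Young–Mirsky theorem, the $\ell^1$ distance from $\tilde B$ to the diagonal part of $B$ is therefore at least $\operatorname{tr}B$ minus the $r$ largest diagonal entries of $B$. Summed over the frozen spins, this is at least $1-2\delta$. The off-diagonal entries of all the matrices $B$ sum to at most $\delta$, so the error is at least $1-3\delta$.

For $q=2$, let $\mu_0=\mu\,\mathbf 1[\Phi=\Phi']$, so that $\|\mu-\mu_0\|_2\le\sqrt\delta$. For fixed frozen spins, $\mu_0$ is block diagonal. Its $r$ largest squared singular values sum to at most the total squared norm of its $r$ heaviest blocks. The same theorem, summed over the frozen spins, gives $\|\mu_0-\tilde\mu\|_2^2\ge1-2\delta$. The triangle inequality completes the proof. ∎

## Appendix B: Calculation for a single neighbor

Consider a neighbor with hub coupling $J$ and leaf couplings $J'_1,\dots,J'_n$. Let $Z=\sum_lJ_l'z_l$, where the $z_l$ are independent spins with means $\tanh\beta J_l'$.

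Given $s^0,\dots,s^{t-1}$, the field exerted by the leaves at time $t-1$ is distributed as $s^{t-2}Z$. The conditional mean of $s^t$ is thus $\mathbb E\tanh\beta(s^{t-2}Z+Jx^{t-1})$. This has the form (6), with

$$\lambda\pm b=\mathbb E\tanh\beta(Z\pm J).$$

Since $\mathbb P[Z=z]=e^{2\beta z}\,\mathbb P[Z=-z]$, every odd function $\psi$ satisfies $\mathbb E\psi(Z)=\mathbb E[\psi(Z)\tanh\beta Z]$. Hence

$$
\lambda=\mathbb E\left[\frac{\sinh2\beta Z\,\tanh\beta Z}{\cosh2\beta Z+\cosh2\beta J}\right].
\tag{B1}
$$

Both $\lambda$ and $Jb$ depend only on the absolute values of the couplings. In the binary ensemble they are therefore positive constants.

By (B1), $0\le\lambda\le\mathbb E\tanh^2\beta Z$, with equality on the right when $J=0$. The quantity $\mathbb E\tanh^2\beta Z$ is the mean square of the posterior mean of a fair spin observed through $n$ noisy copies. A copy with $|J_l'|<1$ can be obtained by randomly flipping a copy with $J_l'=1$. By Jensen's inequality, the maximum of $\lambda$ is thus $\Lambda_n$.

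Moreover, $\lambda=0$ when all $J'_l=0$. By continuity, $\lambda$ maps $[-1,1]^{n+1}$ onto $[0,\Lambda_n]$.

Three further estimates will be used:

$$
1-\Lambda_n\le2(\cosh\beta)^{-n},\qquad Jb\ge\beta J^2e^{-2\beta(n+1)},\qquad|\partial\lambda|\le2\beta,
\tag{B2}
$$

where $\partial$ is the derivative with respect to any one coupling. The first follows from $1-\tanh^2u\le2e^{-u}$ and $\mathbb Ee^{-\beta z_l}=1/\cosh\beta$ for $J'_l=1$. The second follows from the mean value theorem. In the third, the argument of $\tanh$ and the law of $z_l$ each contribute at most $\beta$.

Define the positive measure $w(I)=\mathbb E\big[Jb\,\mathbf 1[\lambda\in I]\big]$, where the expectation is over the disorder. In the uniform ensemble, $Jb>0$ almost surely, so the support of $w$ is $[0,\Lambda_n]$.

## Appendix C: Fluctuations of the local field

Write $m_k^t=\mathbb Es_k^t$. The innovations $s_k^t-\mathbb E[s_k^t\mid s_k^0,\dots,s_k^{t-1}]$ are uncorrelated. Their variances are $v_k^t=1-(m_k^t)^2$ for $t<p$, and

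$$
v_k^t=1-\lambda_k^2-b_k^2-2\lambda_kb_k\,m_k^{t-p}x^{t-1}\qquad(t\ge p).
\tag{C1}
$$

The latter are at least $1-(\lambda_k+|b_k|)^2$. Hence $v_k=\inf_{t\ge0,\,\bar x}v_k^t$ is positive.

Let $e_k^t$ be the vector with entry $\lambda_k^j$ at each time $t+pj\le T$, $j\geq 0$, and zero elsewhere. By (6), the covariance of $\bar Y$ is

$$
\Sigma(\bar x)=\tau^2I+\frac1c\sum_kJ_k^2\sum_tv_k^t\,e_k^t(e_k^t)^{\!\top},\qquad\tau^2=\frac{\sigma^2}c\sum_kJ_k^2 .
\tag{C2}
$$

Put $\kappa_0=\frac12\mathbb E[J_k^2v_k]>0$. By Hoeffding's inequality, with probability tending to one,

$$
\frac1c\sum_kJ_k^2v_k\ge\kappa_0,\qquad|R_j-\mathbb ER_j|\le\frac T{\sqrt c}\quad(0\le j\le T).
\tag{C3}
$$

Assume (C3) from now on. In particular, $\kappa_0\sigma^2\le\tau^2\le1$.

Finally, $\bar Y=M+\sum_kX_k+\tau\bar G$, where $\bar G$ is a standard Gaussian vector. The vectors $X_k=J_k(\bar s_k-\bar m_k)/\sqrt c$ are independent and centered, with Euclidean norm $O(\sqrt{T/c})$.

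### 1. Proof of Lemma 2

Each $Y^t-M^t$ is sub-Gaussian with variance proxy at most 2. The probability of leaving the box in (i) is therefore at most $2(T+1)e^{-T^2/4}$, for every $\bar x$. This proves (i) for $q=1$.

For $q=2$, note that $\mu\le(2\pi\tau^2)^{-(T+1)/2}$. Cauchy–Schwarz on the box gives $\int\mu^2d\bar y\ge\frac14(2T)^{-(T+1)}$. The probability of leaving the box thus grows by a factor of at most $e^{O(T\log T)}$, and still tends to zero.

Under $\Pi_1$ the hub spins are independent and fair, which gives (ii). Under $\Pi_2$ the weight of $\bar x$ is $\int\mu^2d\bar y$. Uniformly in $\bar x$,

$$
\int\mu^2\,d\bar y=(1+o(1))\,(4\pi)^{-(T+1)/2}\det\Sigma(\bar x)^{-1/2}.
\tag{C4}
$$

To prove this, apply Plancherel's identity and split the frequencies in two.

- For $|\omega|\le c^{1/8}$, expand each $\log\mathbb Ee^{i\omega\cdot X_k}$ to second order. The total error is $O(T^{3/2}c^{-1/8})$, so $|\mathbb Ee^{i\omega\cdot\bar Y}|^2=(1+o(1))e^{-\omega^\top\Sigma\omega}$.
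- For $|\omega|>c^{1/8}$, both $|\mathbb Ee^{i\omega\cdot\bar Y}|^2$ and $e^{-\omega^\top\Sigma\omega}$ are at most $e^{-\tau^2|\omega|^2}$. This region contributes at most $e^{-\tau^2c^{1/4}/2+O(T)}$, which is negligible because $\det\Sigma\le2^{T+1}$.

The matrix with columns $e_k^t$ is the inverse of the identity minus $\lambda_k$ times a shift. Its singular values are at least $1/2$, so $\Sigma\succeq(\kappa_0/4)I$.

Now flip one hub spin other than $x^0$. By (6) and (C1), the variances $v_k^t$ change in total by at most

$$2|b_k|\Big(2+\frac{2|b_k|}{1-\lambda_k}\Big)\le8(1-\lambda_k).$$

Since $|e_k^t|^2\le1/(1-\lambda_k)$, the change of $\Sigma$ has trace norm at most 8. Thus $\log\det\Sigma$ changes by at most $32/\kappa_0$. By (C4), the weight changes by a factor of at most $2e^{16/\kappa_0}$.

Consequently, given all the other hub spins, either value of this spin has probability at most some $e^{-\kappa_2}<1$ that depends only on $\kappa_0$. The bound persists when fewer spins are given, and the chain rule yields (ii). ∎

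### 2. Proof of Lemma 3

*Gaussian replacement.* For $|f|\le1$, the function $z\mapsto\mathbb Ef(z+\tau\bar G)$ has third derivatives $O(\tau^{-3})$ along every unit vector, in any dimension. Following Lindeberg, replace the $X_k$ one at a time by centered Gaussians of the same covariance. This shows that $\mu(\cdot,\bar x)$ is within $O(T^{3/2}/\sqrt c)$ in $L^1$ of the law of $M+W+\tau\bar G$, where

$$
W^t=\sum_{0\le j\le t/p}\zeta_j^{t-pj},\qquad\zeta_j^t=\frac1{\sqrt c}\sum_kJ_k\sqrt{v_k^t}\,\lambda_k^j\,\tilde G_k^t
$$

and the $\tilde G_k^t$ are new independent standard Gaussians. The vectors $(\zeta_j^t)_j$ are independent for different $t$.

*Finite memory.* In these ensembles all $\lambda_k\le\Lambda$ for a constant $\Lambda\in(0,1)$. Take $L=O(\log T)$ with $\Lambda^L\le T^{-4}$, and define $\hat W$ by three changes to $W$.

1. Discard the terms with $j\ge L$.
2. Evaluate $v_k^t$ with all hub spins before time $t-1-pL$ reset to $+1$. This changes $v_k^t$ by $O(T^{-4})$, and its square root by $O(T^{-2})$.
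3. Round each resulting $\zeta_j^t$, whose variance is at most 1, to the nearest point of $T^{-2}\mathbb Z\cap[-T,T]$.

Then $\sum_t\mathbb E|W^t-\hat W^t|=O(L/T)=o(1)$.

A randomized automaton can generate $\hat W$. It stores the last $pL+1$ hub spins and the contributions already drawn to the next $pL$ values. Each stored contribution has $O(LT^3)$ possible values, so the automaton has $e^{O(\log^2T)}=c^{o(1)}$ states.

*Matrices.* Run this automaton together with the given one, and output $z^t=\hat M^t+\hat W^t$. Let $\varphi_\tau$ be the centered Gaussian density of width $\tau$. For joint states $\chi,\chi'$, set

$$
[A^t(y,x)]_{\chi\chi'}=\sum_z\mathbb P_t[\chi',z\mid\chi,x]\,\varphi_\tau(y-z).
$$

Fixing the initial state and summing over the final one gives an approximation (3). It has $d\le Nc^{o(1)}$, and uses at most $N'c^{o(1)}$ functions $\varphi_\tau(\cdot-z)$. Two translates of the density of $\tau\bar G$, centered at $\bar z$ and $\bar z'$, differ in $L^1$ by at most $\sum_t|z^t-z'^t|/\tau$. The relative error is therefore $o(1)$. ∎

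## Appendix D: Lower bounds

### 1. A decoding criterion

Let $S\subseteq\{1,\dots,t-1\}$. Suppose that any two distinct hub trajectories agreeing outside $S$ have means $M^u$ that differ by more than $2T$ at some time $u\ge t$.

Freeze the spins outside $S$ and let $\Phi$ be the configuration on $S$. Let $\Phi'$ be the configuration whose means are closest to $(y^t,\dots,y^T)$ in the maximum norm. By Lemma 2, Lemma 1 applies with $\delta=o(1)$ and $r=\lfloor e^{\kappa_q|S|}/T\rfloor$. Hence

$$
d_q\ge e^{\kappa_q|S|}/T.
\tag{D1}
$$

If the single time $u=t$ always suffices, the same bound holds for $K_q$.

### 2. A single relaxation rate

Consider the star with $a\ne0$ or the binary ensemble. In both, $R_j=R_0\lambda^j$ and $R_0$ is bounded away from zero. Set $t=T-1$ and $D=D(\lambda)$.

*The $L^1$ norm.* Freeze $x^0$, $x^{T-1}$ and $x^T$. For $e\in\{0,\dots,p-1\}$, let

$$U_e=\sum_{l\ge0}\lambda^lx^{t-1-e-pl},$$

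keeping only positive times. These variables are independent under $\Pi_1$. By (8), $M^{t+e}$ equals $\sqrt cR_0\lambda^eU_e$ plus a function of the frozen spins. By Lemma 2(i), $y^{t+e}$ thus provides an estimate of $U_e$ with error $O(T/\sqrt c)$, with probability $1-o(1)$.

Divide the line into cells of length $\Delta=T^2/\sqrt c$. Let $\Phi$ list the cells of the $U_e$, and let $\Phi'$ list those of their estimates, with all cells that $U_e$ cannot reach merged into one. For a uniformly random offset of the cells, $\Phi\ne\Phi'$ has probability $O(1/T)+o(1)$. Fix an offset for which this bound holds.

By (5), each $U_e$ is within $o(\Delta)$ of a variable with law $\nu_\lambda$. Fix $\eta>0$. By (9), outside an event of probability $o(1)$, the realized value of $\Phi$ has probability at most $\Delta^{p(D-\eta)}$. Any $\Delta^{-p(D-2\eta)}$ values therefore have total probability $o(1)$. Since $\eta$ is arbitrary, Lemma 1 gives

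$$d_1\ge c^{pD/2-o(1)}.$$

Using only $U_0$, and the split that isolates $y^t$, gives $K_1\ge c^{D/2-o(1)}$.

*The Frobenius norm.* Choose an integer $g$ with $\lambda^g\le1/3$, and take

$$S=\{t-1-pgl:0\le l<\ell\},\qquad \ell=\Big\lfloor\frac{\log c}{3g\log(1/\lambda)}\Big\rfloor.$$

Distinct configurations on $S$ give values of $M^t$ that differ by at least $\sqrt c\,|R_0|\lambda^{g\ell}\ge|R_0|c^{1/6}>2T$. Then (D1) gives $d_2,K_2\ge c^\kappa$.

### 3. The Fourier basis

Consider the star with $a\ne0$, and integrate out all fields except $y^T$. For each $\bar x$, this turns $\mu$ into a probability density $f$, and $\tilde\mu$ into a sum $\tilde f$ of $K$ modes on $[-P/2,P/2]$.

By (4), a fraction of the trajectories bounded away from zero satisfies $\|f-\tilde f\|_1\le(1+\varepsilon)/2$. Since $\nu_\rho$ has no atom at zero, one of them also has $|M^T|\ge\kappa\sqrt c$. For this trajectory,

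$$\int_{M^T-T}^{M^T+T}|\tilde f|\ge\frac{1-\varepsilon}2-o(1).$$

In particular $P\ge\kappa\sqrt c$. Each Fourier coefficient of $\tilde f$ is at most $\|\tilde f\|_1/P\le2/P$ in modulus, so the integral is at most $4TK/P$. Hence $K_{\rm F}\ge\kappa\sqrt c/T$.

### 4. A continuum of relaxation rates

In the uniform and unbounded ensembles, take $S=\{1,\dots,2\ell\}$ and $t=2\ell+1$, with $4\ell+2\le T$. Two distinct configurations on $S$ differ on some parity class $e\in\{0,1\}$. The polynomial

$$
Q(\lambda)=\frac12\sum_{0\le l<\ell}\big(x^{t-1-e-2l}-x'^{\,t-1-e-2l}\big)\lambda^{l+e}
$$

is then nonzero. It has degree at most $\ell$ and coefficients in $\{0,\pm1\}$. By (8) and (C3), for $0\le j\le\ell$,

$$
\Big|M^{t+e+2j}(\bar x)-M^{t+e+2j}(\bar x')-2\sqrt c\int\lambda^jQ\,dw\Big|\le2\ell T.
$$

Write $Q=\lambda^iQ_0$ with $Q_0(0)=\pm1$. Combining the integrals with the coefficients of $Q_0$ gives

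$$
\max_{0\le j\le\ell}\Big|\int\lambda^jQ\,dw\Big|\ge\frac1{\ell+1}\int\lambda^iQ_0^2\,dw.
$$

Thus (D1) applies with $|S|=2\ell$ whenever every such $Q$ satisfies

$$
\int\lambda^iQ_0^2\,dw\ge T^4/\sqrt c.
\tag{D2}
$$

*Uniform ensemble.* Fix $\theta\in(0,\Lambda_n)$. The power series with coefficients in $\{0,\pm1\}$ and constant term $\pm1$ form a compact set under uniform convergence on $[0,\Lambda_n]$, because $\Lambda_n<1$. None of them vanishes on an interval, and $w$ has support $[0,\Lambda_n]$. The integral of their square over $[\theta,\Lambda_n]$ against $w$ therefore has a positive minimum.

It follows that the left side of (D2) is at least $\kappa\theta^\ell$. For any $\eta\in(0,1)$, condition (D2) then holds with

$$\ell=\Big\lfloor\frac{(1-\eta)\log c}{2\log(1/\theta)}\Big\rfloor.$$

This gives $d_2\ge c^\kappa$ and $d_1\ge4^\ell/T$. Letting $\eta\to0$ and $\theta\to\Lambda_n$ proves the lower bound in Theorem 2.

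*Unbounded ensemble.* Borwein, Erdélyi and Kós [17] proved that every nonzero polynomial of degree at most $\ell$ with coefficients in $\{0,\pm1\}$ satisfies $\max_{[0,1]}|Q|\ge e^{-C\sqrt\ell}$, with $C$ absolute. Markov's inequality gives $|Q'|\le2\ell^2\max_{[0,1]}|Q|$ on $[0,1]$. Hence $|Q|\ge\frac12e^{-C\sqrt\ell}$ on some interval $I\subset[0,1]$ of length $1/(4\ell^2)$.

By (B2), one can choose $n=\Theta(\log\ell)$ with $1-\Lambda_n\le1/(8\ell^2)$. Some choice of the $n+1$ couplings then places $\lambda$ at the midpoint of $I$. Moving each coupling by at most $\delta=1/(16\beta(n+1)\ell^2)$ keeps $\lambda$ in $I$.

For large $\ell$, this lets each coupling range over a subinterval of $[-1,1]$ of length at least $\delta$. The average of $J^2$ over such an interval is at least $\delta^2/12$. Using (B2) again,

$$
w(I)\ge e^{-n^2}\Big(\frac\delta2\Big)^{n+1}\frac{\beta\delta^2}{12}\,e^{-2\beta(n+1)}=e^{-O(\log^2\ell)}.
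$$

For large $\ell$, the left side of (D2) is therefore at least $\int_IQ^2dw\ge e^{-3C\sqrt\ell}$. So (D2) holds for $\ell=\lfloor\kappa\log^2c\rfloor$, with a sufficiently small absolute constant $\kappa\le1/5$. Equation (D1) now proves Theorem 3 and the last case of Theorem 4. ∎

## Appendix E: Upper bounds

By Lemma 3, it suffices to track the mean (8). Each automaton below stores $x^0$, and so knows $M_0^t$.

### 1. Uniform ensemble

Here $|R_j|\le\Lambda_n^j$. Store the last $2\ell$ hub spins, where

$$\ell=\Big\lceil\frac{\log(T^2\sqrt c)}{\log(1/\Lambda_n)}\Big\rceil.$$

They determine $M^t$ up to $O(T^{-2})$. The number of states is $2\cdot4^\ell=c^{\gamma+o(1)}$, with $\gamma=\log2/\log(1/\Lambda_n)$.

### 2. A single relaxation rate

In this case $M^t=M_0^t+\sqrt cR_0V^t$, where $V^t=0$ for $t<p$ and $V^t=\lambda V^{t-p}+x^{t-1}$ afterwards. Run this recursion with rounding to a grid of spacing

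$$\Delta=\frac{T^{-2}}{\max\{1,\sqrt c\,|R_0|\}}.$$

The accumulated error in $V^t$ is at most $\Delta/(1-\lambda)$, so the error in $M^t$ is $O(T^{-2})$. The automaton has $p$ registers, each with $O(1/\Delta)$ values.

On a star with $a=0$, (C3) gives $1/\Delta\le T^3$, which proves the last statement of Theorem 1. In the remaining cases $1/\Delta=c^{1/2+o(1)}$.

The registers can be reduced further by discarding atypical values. Fix $\eta>0$, and choose $g$ with $H_g\le g(h+\eta)$, where $h=h(\lambda)$. Let $\ell=\lceil\log\Delta/\log\lambda\rceil$. Up to $O(\Delta)$, $V^t$ equals the sum of its first $\ell$ terms, or of all its terms if there are fewer.

Divide these terms into at most $\ell/g$ blocks of length $g$, and a remainder shorter than $g$. For uniform $\bar x$, the block sums are independent and each has entropy $H_g$. By Hoeffding's inequality, the negative log-probability of the list of block sums exceeds $\ell(h+2\eta)$ with probability at most $e^{-\kappa\ell}=o(1/T)$. At most $e^{\ell(h+2\eta)}$ lists do not exceed this threshold.

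For each $t$, the rounded value of $V^t$ therefore lies in a fixed set of $O(e^{\ell(h+2\eta)})$ grid points, except with probability $o(1/T)$. Send the automaton to an absorbing state with output zero whenever it leaves these sets. This affects a fraction $o(1)$ of the trajectories.

Take the better of the two constructions and let $\eta\to0$. By (10), each register needs

$$
c^{\frac12\min\{1,\;h/\log(1/\lambda)\}+o(1)}=c^{D(\lambda)/2+o(1)}
$$

values. Lemma 3 gives a single approximation with $d\le c^{pD(\lambda)/2+o(1)}$ and $K\le c^{D(\lambda)/2+o(1)}$. These match the bounds of Appendix D.

### 3. The Fourier basis

All outputs $z$ of the construction are $O(\sqrt c)$. Choose $P=C\sqrt c$ so that they lie in $[-P/2+T,\,P/2-T]$. Replace each $\varphi_\tau(\cdot-z)$ by the Fourier series of its periodization, truncated to $|\alpha|\le PT$ and restricted to $[-P/2,P/2]$.

Each replacement has $L^1$ error $O(Pe^{-\kappa T^2})$, which is $o(1/T)$ by (5). The error over all $T+1$ factors is therefore $o(1)$. Hence $K_{\rm F}\le c^{1/2+o(1)}$, which completes the proofs of Theorems 1 and 2. ∎
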